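# Bayes-Optimal Prediction for the F-Score and Related Measures in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the probabilities of $m$ independent binary labels, which prediction maximizes the expected F-score (Dice) or Jaccard index (IoU)? The fastest known exact algorithms are quadratic in $m$, a bound that dates from 2012, and large instances are handled by approximations.

We solve the problem exactly with $O(m\log^2 m)$ arithmetic operations. Only $O(m\log m)$ of them are comparisons or other nonlinear operations, and we prove that this number is optimal for the F-score.

We also compute $\varepsilon$-optimal predictions at a cost polylogarithmic in $1/\varepsilon$: in near-linear time for a broad class of measures, and in time $\widetilde O(m^{3/2})$ for the F-score with dependent labels.

## 1 Introduction

In multilabel learning, retrieval and image segmentation, a prediction consists of $m$ binary decisions that are scored jointly. Common scores such as the F-score and the Jaccard index are not sums over labels, so thresholding the label probabilities at a fixed level is not Bayes-optimal. A consistent plug-in method has to solve an inference problem at every test point, where $m$ may be the number of pixels of an image. Two questions arise:

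1. *can the Bayes-optimal prediction be computed about as fast as the probabilities can be sorted?*
2. *does a quadratic cost become unavoidable when the labels are dependent?*

Existing methods are of three kinds. (a) For independent labels, the expected F-score can be maximized exactly in $O(m^4)$ [2], $O(m^3)$ [3] and $O(m^2)$ [4] operations. The quadratic bound extends to the Jaccard index, and general monotone measures take $O(m^3)$ [5]. (b) Faster methods replace the expected score by a moment or normal approximation [6, 7, 8, 9]. Their error is determined by the instance and cannot be made arbitrarily small. (c) For dependent labels, the F-score can be maximized from $m^2+1$ statistics of the distribution, in quadratic time [10, 11]. To our knowledge, no subquadratic exact algorithm was known, even for independent labels.

Our contributions are as follows.

- We compute the exact Bayes prediction for independent labels in $O(m\log^2m)$ operations, for the F-score, the Jaccard index and several other measures (Sec. 3.1).
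- We prove that the nonlinear complexity of expected F-score maximization is $\Theta(m\log m)$ (Sec. 3.2).
- We reach accuracy $\varepsilon$ in $O(m\log m+m\log^2(1/\varepsilon))$ operations for every monotone measure satisfying an analyticity condition (Sec. 3.3).
- For arbitrary label distributions, we maximize the expected F-score to accuracy $\varepsilon$ from $\widetilde O(m)$ statistics in $\widetilde O(m^{3/2})$ operations (Sec. 3.4).

Throughout, $m\ge2$, $\varepsilon\in(0,1/2)$, and $\widetilde O$ hides powers of $\log(m/\varepsilon)$.

## 2 Background

Let $z\in\{0,1\}^m$ be a prediction and $y\in\{0,1\}^m$ an observation. We identify them with subsets of $\{1,\dots,m\}$. A *measure* $\Phi(z,y)$ is a function of the four counts $\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN}$ of true and false positives and negatives. The main examples are the Tversky indices
$$\Phi=\frac{\mathrm{TP}}{\mathrm{TP}+a\,\mathrm{FP}+b\,\mathrm{FN}},\qquad a,b>0,\tag{1}$$
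with $\Phi=1$ when $z=y=0$. The Jaccard index has $a=b=1$. The case $a+b=1$ gives $F_\beta=(1+\beta^2)\mathrm{TP}/(|z|+\beta^2|y|)$, and the F-score is $F_1$.

Let $Y$ follow the conditional distribution of the labels at a test point. The inference problem is
$$\max_{z\in\{0,1\}^m}U(z),\qquad U(z)=\mathbb E\,\Phi(z,Y).\tag{2}$$
A prediction is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the maximum. Except in Sec. 3.4, the $Y_i$ are independent and the input is the list of probabilities $p_i=P(Y_i=1)$.

### 2.1 Reduction to thresholds

A measure is *monotone* if it is nondecreasing in $\mathrm{TP}$ when $|z|$ and $|y|$ are fixed. All measures named in this paper are monotone. Write $z^k=\{1,\dots,k\}$.

**Lemma 2.1** ([1, 5]). *If $\Phi$ is monotone and $p_1\ge\dots\ge p_m$, then $z^k$ maximizes $U$ among predictions of size $k$.*

*Proof.* Let $z'$ be obtained from $z$ by replacing $i\in z$ with $j\notin z$. Condition on all other labels. Outcomes with $Y_i=Y_j$ give both predictions the same score. The other two outcomes contribute $\big(p_i(1-p_j)-p_j(1-p_i)\big)d=(p_i-p_j)d$ to $U(z)-U(z')$, where $d\ge0$ by monotonicity. ∎

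**Cost model.** As in [3, 4, 5], we count arithmetic operations and comparisons on real numbers. An operation is *nonlinear* if it is a comparison, a product of two input-dependent quantities, or a division by an input-dependent quantity. Bit complexity is treated in Sec. 4.

**Where the difficulty lies.** Lemma 2.1 leaves $m+1$ candidates. The value of each is an expectation under a different distribution, and existing exact methods spend linear time or more on each. Table 1 summarizes our improvements.

| Labels | Measures | Earlier exact methods | This paper |
|---|---|---|---|
| independent | $F_\beta$ (rational $\beta^2$), Jaccard | $O(m^2)$ | $O(m\log^2m)$, exact |
| independent | rational Tversky, Matthews correlation, balanced accuracy | $O(m^2)$ to $O(m^3)$ | $O(m\log^2m)$, exact |
| independent | G-, H- and Q-mean, Cohen's kappa, real Tversky | $O(m^3)$ | $O(m\log m+m\log^2\frac1\varepsilon)$ |
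| arbitrary | $F_\beta$ | $O(m^2)$ | $\widetilde O(m^{3/2})$ |

*Table 1: Cost of inference. The last two bounds in the right column are for $\varepsilon$-optimal predictions.*

## 3 Main Results

We first give the exact algorithm (Thm. 3.2) and a matching lower bound (Thm. 3.3). We then enlarge the class of measures (Thm. 3.6) and remove the independence assumption (Thm. 3.7).

### 3.1 Exact inference

**Definition 3.1.** A *count decomposition* of $\Phi$, with $J$ terms and height $H\ge1$, is an identity
$$\Phi(z,y)=\sum_{j=1}^J c_j(|z|)\,V_j(z,y)\,h_j\big(W_j(z,y)\big).$$
Here $V_j$ is a real linear combination of the four counts, $W_j$ is a linear combination of them with coefficients in $\{0,\dots,H\}$, and $c_j,h_j$ are arbitrary tabulated functions.

For the F-score, take $V=2\mathrm{TP}$, $W=2\mathrm{TP}+\mathrm{FP}+\mathrm{FN}$ and $h(s)=1/s$, with $h(0)=0$. The counts sum to $m$, so $V=1$ is allowed, and the convention at $z=y=0$ is one more term. Clearing denominators handles (1) for all rational $a,b$. Balanced accuracy and the Matthews correlation,
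$$\frac{\mathrm{TP}}{2|y|}+\frac{\mathrm{TN}}{2(m-|y|)}\qquad\text{and}\qquad\frac{m\,\mathrm{TP}-|z||y|}{\sqrt{|z|(m-|z|)\,|y|(m-|y|)}},$$
have decompositions with $W=|y|$.

**Theorem 3.2** (Exact inference). *Let $\Phi$ be monotone, with a count decomposition as above. A maximizer of (2) can be computed with $O(JHm\log(Hm)\log m)$ operations, of which $O(JHm\log m)$ are nonlinear.*

*Proof.* Sort the probabilities. By Lemma 2.1 and linearity, it suffices to compute, for a single term, all the numbers
$$e_k=\mathbb E\big[V(z^k,Y)\,h(W(z^k,Y))\big],\qquad 0\le k\le m.$$
Write $V=\sum_i\nu(z_i,y_i)$ and $W=\sum_i\omega(z_i,y_i)$. Work over the ring $\mathbb A=\mathbb R[\delta]/(\delta^2)$. For $c\in\{0,1\}$ and an interval $I$ of labels, define
$$g_i^c(t)=\mathbb E\big[(1+\delta\,\nu(c,Y_i))\,t^{\omega(c,Y_i)}\big],\qquad G_I^c=\prod_{i\in I}g_i^c .$$
The degree of $G_I^c$ is at most $H|I|$. Independence and $\delta^2=0$ give
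$$G^1_{(0,k]}G^0_{(k,m]}=\mathbb E\big[(1+\delta V(z^k,Y))\,t^{W(z^k,Y)}\big].$$
Let $\Lambda$ be the $\mathbb A$-linear functional with $\Lambda(t^s)=h(s)$. Then $e_k$ is the coefficient of $\delta$ in $\Lambda(G^1_{(0,k]}G^0_{(k,m]})$.

Build a balanced binary tree of intervals, and compute $G_I^0$ and $G_I^1$ at every node, from the leaves up. For a node $I=(\ell,\ell']$, define
$$h_I(s)=\Lambda\big(t^s\,G^1_{(0,\ell]}\,G^0_{(\ell',m]}\big),\qquad 0\le s\le H|I|.$$
At the root, $h_I=h$. If $I$ has left child $I'$ and right child $I''$, then
$$h_{I'}(s)=\sum_u\big([t^u]G^0_{I''}\big)\,h_I(s+u),\qquad h_{I''}(s)=\sum_u\big([t^u]G^1_{I'}\big)\,h_I(s+u).\tag{3}$$
In both sums $s+u\le H|I|$, so the table of the parent contains every entry needed. At the leaf $\{k\}$, we obtain $e_k$ as the coefficient of $\delta$ in $\sum_u([t^u]g_k^1)\,h_{\{k\}}(u)$. We obtain $e_0$ from $\Lambda(G^0_{(0,m]})$.

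After reversing one sequence, each table in (3) is part of a polynomial product. A node therefore requires a constant number of products of real polynomials of degree $O(H|I|)$. With the fast Fourier transform these take $O(H|I|\log(Hm))$ operations, and only the $O(H|I|)$ pointwise products are nonlinear. Finally, $\sum_I|I|=O(m\log m)$. ∎

The key point is to absorb the dependence of the denominator on $k$ into the exponent $W$. All $m+1$ expectations are then values of one functional $\Lambda$, and their distributions never have to be formed.

### 3.2 A matching lower bound

One might hope to locate the best threshold by binary search, evaluating only a few candidates. The next result shows that the sequence $U(z^k)$ is far from unimodal, and that no algorithm improves on the nonlinear cost of Thm. 3.2.

**Theorem 3.3** (Lower bound). *Let $\Phi$ be the F-score. There is $c>0$ such that the following hold for all sufficiently large $m$, with $n=\lfloor cm\rfloor$.*

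1. *Every strict ordering of $U(z^{m-n}),\dots,U(z^m)$ is realized by some probabilities $p_1\ge\dots\ge p_m$.*
2. *Every algebraic computation tree that outputs a maximizer of (2) for all $p\in[0,1]^m$ performs $\Omega(m\log m)$ nonlinear operations in the worst case.*

The proof is in Appendix A. It constructs an input with $n$ distinct probabilities at which $n+1$ consecutive thresholds are exactly tied. This input is a corner of a decision region, and its permutations give $n!$ such corners.

**Remark 3.4** (On sharpness). Thms. 3.2 and 3.3 determine the nonlinear complexity up to a constant. When linear operations are also counted, a factor $\log m$ remains between the bounds. The lower bound concerns unsorted inputs, but it does not follow merely from the threshold form of the solution. For instance, the first-order proxy $2\sum_{i\in z}p_i/(|z|+\sum_ip_i)$ is also maximized by a threshold, which can be found in linear time [12].

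### 3.3 General measures

Measures such as the G-mean are not linear in the counts once the denominator is fixed. To treat them we use their smoothness.

**Definition 3.5.** A measure is *regular* if it is the restriction to the counts of a function $\varphi:[0,\infty)^4\to\mathbb R$ with the following property. There are $\rho\in(0,1)$ and $M>0$ such that, for every $x\in[0,\infty)^4$, the function $\varphi$ extends holomorphically, with modulus at most $M$, to the polydisc $\{w:|w_j-x_j|\le\rho x_j\text{ for all }j\}$. Coordinates with $x_j=0$ stay fixed at zero.

Every bounded formula built from the counts and positive constants using $+,\times,\div,\sqrt{\ }$ is regular. Indeed, multiply each count by a complex number within $\rho$ of $1$. By induction on the formula, each nonzero subformula is multiplied by $1+O(\rho)$; for sums, this uses the nonnegativity of the terms. Whether a subformula vanishes depends only on which counts vanish, so assigning a constant value when a denominator is zero preserves regularity.

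Linear combinations of regular measures are regular. This covers (1) for all real $a,b>0$, the geometric and harmonic means of the true positive and true negative rates, and the Q-mean. It also covers Cohen's kappa,
$$\frac{2\,\mathrm{TP}\cdot\mathrm{TN}-2\,\mathrm{FP}\cdot\mathrm{FN}}{(\mathrm{TP}+\mathrm{FP})(\mathrm{FP}+\mathrm{TN})+(\mathrm{TP}+\mathrm{FN})(\mathrm{FN}+\mathrm{TN})},$$
which is a difference of two such formulas, each bounded by $1$.

**Theorem 3.6** (Regular measures). *For a fixed monotone regular measure, an $\varepsilon$-optimal prediction can be computed with $O(m\log m+m\log^2(1/\varepsilon))$ operations and evaluations of $\varphi$.*

The proof is in Appendix B. The constants depend only on $\rho$ and $M$. In particular, the bound also holds when the expected number of positive labels is small.

### 3.4 Dependent labels

Now let $Y$ have an arbitrary distribution, and fix $\beta>0$. Lemma 2.1 no longer applies, and the best predictions of different sizes need not be nested.

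Lemma C.1 provides explicit positive numbers $w_l,\lambda_l$, for $l\le r=O(\log(1/\varepsilon)\log(m/\varepsilon))$, such that
$$\Big|x\sum_{l=1}^r w_le^{-\lambda_lx}-1\Big|\le\frac\varepsilon2\qquad\text{for }1\le x\le(1+\beta^2)m.\tag{4}$$
Define the $mr+1$ statistics
$$\theta_0=P(Y=0),\qquad\theta_{il}=\mathbb E\big[Y_i\,e^{-\lambda_l\beta^2|Y|}\big].\tag{5}$$

**Theorem 3.7** (Dependent labels). *Given the statistics (5), an $\varepsilon$-optimal prediction for $F_\beta$ can be computed with $\widetilde O(m^{3/2})$ operations.*

*Proof.* Set
$$u_i(k)=(1+\beta^2)\sum_{l=1}^r w_l\,\theta_{il}\,e^{-\lambda_lk}.$$
Let $|z|=k\ge1$. Apply (4) with $x=k+\beta^2|Y|$, multiply by $F_\beta(z,Y)\in[0,1]$, and take expectations. This gives
$$\Big|U(z)-\sum_{i\in z}u_i(k)\Big|\le\frac\varepsilon2 .$$
Among predictions of size $k$, the maximum of the approximation is the sum $T_k$ of the $k$ largest values $u_i(k)$. Lemma C.2 computes $T_1,\dots,T_m$ in $\widetilde O(m^{3/2})$ operations. Compare them with $U(0)=\theta_0$, and recover the winning set by one sort. This prediction maximizes a function that is uniformly within $\varepsilon/2$ of $U$, so it is $\varepsilon$-optimal. ∎

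## 4 Computational Considerations

**Finite precision.** Exact expectations can have a linear number of digits. The following variant needs only logarithmic precision.

**Proposition 4.1.** *For the measure (1) with fixed rational $a,b$ and independent labels, an $\varepsilon$-optimal prediction can be computed with $\widetilde O(m)$ bit operations.*

*Proof.* Truncating each $p_i$ to $O(\log(m/\varepsilon))$ bits changes the law of $Y$ by at most $\varepsilon/8$ in total variation. Sort the truncated values.

For $k\ge1$, the denominator $W$ of (1) at $z^k$ lies between $\min(1,a)$ and $m\max(1,a,b)$. After rescaling, Lemma C.1 approximates $U(z^k)$ within $\varepsilon/8$ by a positive combination of $r=\widetilde O(1)$ quantities $\mathbb E[\mathrm{TP}\,e^{-\lambda W}]$. Fix $\lambda$ and put $d_k=p_ke^{-\lambda}+(1-p_k)e^{-a\lambda}$. By independence, this quantity equals $Q_kR_k$, where
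$$P_k=d_kP_{k-1},\qquad Q_k=d_kQ_{k-1}+p_ke^{-\lambda}P_{k-1},\qquad R_{k-1}=\big((1-p_k)+p_ke^{-b\lambda}\big)R_k,$$
with $P_0=R_m=1$ and $Q_0=0$. Also $U(z^0)=\prod_i(1-p_i)$.

The numbers $1-p_i$ are formed exactly. Every later operation adds or multiplies nonnegative numbers, and each term undergoes $O(m+r)$ roundings. Floating-point numbers with $O(\log(m/\varepsilon))$ bits of mantissa and exponent therefore give a further error of at most $\varepsilon/8$. By Lemma 2.1, the best computed threshold is $\varepsilon$-optimal. ∎

**Obtaining the statistics (5).** The weight $e^{-\lambda_l\beta^2|y|}$ is a product of one factor per label. In a graphical model, one sum-product pass with these additional unary factors gives $\theta_{il}$ for all $i$, and one more pass gives $\theta_0$. For chain and tree models with $O(m)$ variables and bounded state spaces, the whole inference therefore costs $\widetilde O(m^{3/2})$.

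The statistics can also be estimated by least-squares regression, as in [11, 13]. Lemma C.2 allows coefficients of either sign, so it applies to such estimates.

## 5 Related Works & Discussion

**Independent labels.** The threshold structure is due to Lewis [1] and was generalized in [5]. The closest exact algorithms are the quadratic dynamic programs of [4, 5]. Dai and Li [8] use the fast Fourier transform to evaluate all thresholds together, after replacing the leave-one-out distributions of $|Y|$ by a common one. That step is an approximation, as is the reciprocal moment method of Wang and Dai [9]. Thm. 3.2 removes the approximation error while keeping a near-linear cost.

**Dependent labels.** The reduction to one top-$k$ problem for each size $k$ is due to [10]. Decoding from a low-rank decomposition of a loss is developed in [11, 13]. For the F-score, Nowak-Vila, Bach and Rudi [11] use $m^2+1$ statistics and $O(m^2)$ decoding time. Zhang [14] shows that exactly calibrated convex surrogates need dimension $\Omega(m^2)$, which is compatible with Thm. 3.7 because we allow an error $\varepsilon$. Wang and Dai [15] study dependent labels in segmentation through bounds on reciprocal moments.

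**Techniques.** The two passes in Thm. 3.2 follow the pattern of inference with cardinality potentials [16] and of transposed product trees [17]. There the products typically omit one factor; ours switch from one family of factors to another at position $k$. Thm. 3.3 rests on Ben-Or's theorem [18]. The approximation of $1/x$ by exponentials is classical [19]. Lemma C.2 combines kinetic sorted lists [20] with a standard division into blocks.

We do not know whether the exponent $3/2$ in Thm. 3.7 is optimal, or whether an exact maximizer can be found in a near-linear number of bit operations.

---

# Supplementary Material

## A The lower bound

### A.1 Prerequisites

We use two published results.

- **Poincaré–Miranda theorem.** Let $D:[a,b]^n\to\mathbb R^n$ be continuous. Suppose that, for every $j$, $D_j<0$ on the face $x_j=a$ and $D_j>0$ on the face $x_j=b$. Then $D$ has a zero.
- **Ben-Or's theorem** [18]. If an algebraic computation tree decides membership in $\mathcal S\subset\mathbb R^n$ with at most $d$ nonlinear operations on every path, then $\mathcal S$ has at most $2^{O(d+n)}$ connected components.

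Take $N=m-n$ *sure* labels, of probability $1$, and $n\ge1$ further labels $Y_1,\dots,Y_n$ with probabilities $x=(x_1,\dots,x_n)$. Put $\eta=n/N$. In this appendix the constants in $O(\cdot)$ are absolute, and $c$ is chosen to make $\eta$ sufficiently small. Note that $1/N\le\eta$.

For $0\le j\le n$, define
$$S_j=\sum_{i\le j}Y_i,\qquad X_j=2N+j+S_n,\qquad f_j(x)=\mathbb E\,\frac{N+S_j}{X_j}.$$
Predicting the sure labels and the first $j$ others has expected F-score $2f_j(x)$. For every outcome, $X_j=2N(1+O(\eta))$.

For a function $\xi$ of the labels, let $\nabla_i\xi=\xi|_{Y_i=1}-\xi|_{Y_i=0}$. The expectation $\mathbb E\xi$ is affine in each $x_i$, and $\partial_i\mathbb E\xi=\mathbb E\nabla_i\xi$.

### A.2 An input with many ties

**Lemma A.1.** *There is $x^*\in[0.45,0.55]^n$ such that $f_0(x^*)=\dots=f_n(x^*)$ and $x_1^*>\dots>x_n^*$.*

*Proof.* Let $D_j=f_j-f_{j-1}$ and $Z_j=Y_j-(N+S_j)/X_j$. Direct subtraction gives
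$$D_j=\mathbb E\,\frac{Z_j}{X_j-1},\qquad D_{j+1}=\mathbb E\,\frac{Y_{j+1}-Y_j}{X_j+1}+\mathbb E\,\frac{Z_j}{X_j+1}.\tag{6}$$
The first identity shows that $2ND_j=x_j-\frac12+O(\eta)$. The Poincaré–Miranda theorem therefore gives a common zero $x^*\in[0.45,0.55]^n$ of $D_1,\dots,D_n$.

Work at $x^*$ and fix $j<n$. Put
$$\xi=\frac{Z_j}{X_j-1},\qquad\zeta=\frac{X_j-1}{X_j+1}.$$
Since $\mathbb E\xi=D_j=0$, the last term of (6) equals $\operatorname{Cov}(\xi,\zeta)$. Uniformly over outcomes,
$$\nabla_i\zeta=\frac{1+O(\eta)}{2N^2}\quad\text{for all }i,\qquad\nabla_j\xi=\frac{1+O(\eta)}{2N},\qquad\nabla_i\xi=O(N^{-2})\quad\text{for }i\ne j.$$
Use the martingale expansion $\xi-\mathbb E\xi=\sum_i(Y_i-x_i^*)\,\mathbb E[\nabla_i\xi\mid Y_{<i}]$, and the same expansion for $\zeta$. It yields
$$\operatorname{Cov}(\xi,\zeta)=\sum_ix_i^*(1-x_i^*)\,\mathbb E\Big[\mathbb E[\nabla_i\xi\mid Y_{<i}]\;\mathbb E[\nabla_i\zeta\mid Y_{<i}]\Big]\ge\frac{0.24-O(\eta)}{4N^3}>0.$$
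Since $D_{j+1}=0$, we conclude that $\mathbb E[(Y_{j+1}-Y_j)/(X_j+1)]<0$. This expectation is $x_{j+1}^*-x_j^*$ times a positive number, so $x_{j+1}^*<x_j^*$. ∎

Set $q_j=f_j-f_0$ for $1\le j\le n$, and let $dq_j$ be its differential at $x^*$.

**Lemma A.2.** *We have $\partial_1q_j(x^*)>0$ for all $j$. Moreover, if $v\ne0$ and $dq_j(v)\le0$ for all $j$, then $\langle x^*,v\rangle<0$.*

*Proof.* We have $q_j=\mathbb E[S_j/X_j-Nj/(X_jX_0)]$. Taking differences inside the expectation gives
$$2N\,\partial_iq_j=\mathbf 1\{i\le j\}+O(\eta),\qquad\partial_i\partial_{i'}q_j=O(N^{-2}).\tag{7}$$
This proves the first claim.

For the second, use the conventions $x^*_{n+1}=0$ and $\partial_{n+1}=0$, and define
$$\gamma_i=x_i^*-x_{i+1}^*>0,\qquad s_i=v_1+\dots+v_i,\qquad M_{ji}=2N(\partial_i-\partial_{i+1})q_j(x^*).$$
Summation by parts gives
$$\langle x^*,v\rangle=\sum_i\gamma_is_i,\qquad 2N\,dq_j(v)=\sum_iM_{ji}s_i.$$
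By (7), $M_{jj}\ge1/2$. We claim that $M_{ji}=O(\eta\gamma_i)$ whenever $i\ne j$.

- If $i<n$, then $q_j$ is symmetric in $x_i,x_{i+1}$ and affine in each. Hence $M_{ji}=-2N\gamma_i\,\partial_i\partial_{i+1}q_j=O(\gamma_i/N)$.
- If $i=n$, then $M_{jn}=O(\eta)$ by (7), and $\gamma_n\ge0.45$.

Let $\Gamma=\sum_i\gamma_i|s_i|$, which is positive because $v\ne0$. The inequalities $dq_j(v)\le0$ now imply $\max(s_j,0)\le C\eta\Gamma$ for an absolute constant $C$. Since $\sum_j\gamma_j=x_1^*\le1$,
$$\langle x^*,v\rangle=2\sum_j\gamma_j\max(s_j,0)-\Gamma\le(2C\eta-1)\Gamma<0.\qquad∎$$

### A.3 Proof of Theorem 3.3

**Part 1.** The Jacobian of $q=(q_1,\dots,q_n)$ at $x^*$ is invertible. Otherwise, Lemma A.2 would apply to both $v$ and $-v$ for a nonzero vector $v$ in its kernel. By the inverse function theorem, $q$ takes every sufficiently small value at points near $x^*$, whose coordinates are still decreasing. Every ordering of $f_0,\dots,f_n$ is therefore realized.

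**Part 2.** Let $\bar z$ predict exactly the sure labels. Adding a missing sure label strictly increases the F-score for every outcome, so every maximizer contains $\bar z$. If $\bar z$ is optimal, then $q(x)\le0$ coordinatewise. Conversely, if $x$ has decreasing coordinates and all $q_j(x)<0$, then $\bar z$ is the unique maximizer by Lemma 2.1.

The point $x^*$ is a strict local maximizer of $\|x\|^2$ on $\{q\le0\}$. If it were not, there would be points $x\ne x^*$ tending to $x^*$ with $q(x)\le0$ and $\|x\|\ge\|x^*\|$. Any limit point $v$ of $(x-x^*)/\|x-x^*\|$ would contradict Lemma A.2.

Choose a closed ball $\mathcal B\subset(0,1)^n$ centered at $x^*$, on which the coordinates are strictly decreasing, such that $x^*$ is the unique maximizer of $\|x\|^2$ on $\mathcal B\cap\{q\le0\}$. By compactness, there is $\tau<\|x^*\|^2$ with $\|x\|^2<\tau$ on $\partial\mathcal B\cap\{q\le0\}$.

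Consider a correct tree, whose leaves are labelled by predictions, using at most $d$ nonlinear operations. Define
$$\mathcal S=\{x\in[0,1]^n:\ \text{the tree outputs }\bar z,\ \text{and }\|x\|^2\ge\tau\}.$$
Membership in $\mathcal S$ can be decided with $d+O(n)$ nonlinear operations.

The set $\mathcal S$ does not meet $\partial\mathcal B$. It does meet the interior of $\mathcal B$: by Lemma A.2, slightly decreasing $x_1^*$ makes every $q_j$ negative, and the tree must then output $\bar z$. Both conclusions use only the correctness of the tree, so they also hold for every coordinate permutation of $\mathcal B$.

These $n!$ balls are disjoint, so $\mathcal S$ has at least $n!$ connected components. Ben-Or's theorem gives $d\ge\Omega(\log n!)-O(n)=\Omega(m\log m)$. ∎

## B Regular measures

Fix $\rho\in(0,1)$. Let $\mathcal C_k$ be the class of functions $\phi:[0,k]\to[-1,1]$ that extend holomorphically, with modulus at most $1$, to the closed disc of radius $\rho\min(x,k-x)$ around each $x\in(0,k)$.

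**Lemma B.1** (Quadrature). *Let $A$ be a sum of $k$ independent Bernoulli variables, and let $L\ge1$ be an integer. There is a rule $\mathcal Q\phi=\sum_l\alpha_l\phi(x_l)$, with $O(L)$ nodes in $[0,k]$, such that*
$$\sum_l|\alpha_l|\le2^{4L},\qquad|\mathcal Q\phi-\mathbb E\phi(A)|\le2^{-L}\quad\text{for all }\phi\in\mathcal C_k.$$
*The rule can be computed in $O(L^2)$ operations from $P(A=s)$, $P(A=k-s)$ and $\mathbb E\binom As$ for $s=O(L)$.*

*Proof.* Put $\mu=\mathbb EA$, $\sigma=\min(\mu,k-\mu)$ and $\kappa=(40/\rho)^2$.

**Case $\sigma\le\kappa L$.** By symmetry, suppose $\sigma=\mu$. For $s=\lceil(2\kappa+1)L\rceil$,
$$P(A>s)\le2^{-s}\,\mathbb E2^A\le2^{-s}e^\mu\le2^{-L}.$$
Take $\mathcal Q\phi=\sum_{j\le\min(s,k)}P(A=j)\phi(j)$.

**Case $\sigma>\kappa L$.** Since $\operatorname{Var}A\le\sigma$, we have $\mathbb Ee^{\lambda(A-\mu)}\le e^{\lambda^2\sigma}$ for $|\lambda|\le1$. Taking $\lambda=\pm\sqrt{L/\sigma}$ and using $|u|^L\le(L/e)^Le^{|u|}$ gives $\mathbb E|A-\mu|^L\le2(L\sigma)^{L/2}$. Thus $T=(A-\mu)/(\rho\sigma)$ satisfies
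$$(\mathbb E|T|^L)^{1/L}\le1/20.\tag{8}$$

Let $\psi(t)=\phi(\mu+\rho\sigma t)$, which is holomorphic and bounded by $1$ on the unit disc. Let $\pi$ be its interpolating polynomial at the nodes $t_l=l/(20L)$, $1\le l\le L$. Set $\mathcal Q\phi=\mathbb E\pi(T)$.

We claim that the divided differences $d_j=\psi[t_1,\dots,t_j,t]$ satisfy $|d_j|\le5^j$ for every possible value $t$ of $T$. This is clear for $j=0$. For $j\ge1$ there are two cases.

- If $|t|\le1/2$, the Cauchy formula for divided differences on the unit circle gives $|d_j|\le2(20/19)^j\le5^j$.
- If $|t|>1/2$, the same formula gives $|\psi[t_1,\dots,t_j]|\le(20/19)^j$. By induction,
$$|d_j|=\frac{|d_{j-1}-\psi[t_1,\dots,t_j]|}{|t-t_j|}\le\frac{5^{j-1}+(20/19)^j}{0.45}\le5^j.$$

Consequently,
$$|\psi(t)-\pi(t)|=|d_L|\prod_l|t-t_l|\le5^L\big(|t|+\tfrac1{20}\big)^L.$$
By (8) and Minkowski's inequality, the expected error is at most $5^L10^{-L}=2^{-L}$.

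The weights are the expectations of the Lagrange basis polynomials. Using (8) again,
$$\sum_l|\alpha_l|\le10^{-(L-1)}\sum_{l=1}^L\frac{(20L)^{L-1}}{(l-1)!\,(L-l)!}=\frac{(4L)^{L-1}}{(L-1)!}\le(4e)^L\le2^{4L}.$$
Converting binomial moments to moments of $T$ takes $O(L^2)$ operations. So does expanding $\prod_l(t-t_l)$ and dividing it by each factor, which gives all the weights. ∎

**Proof of Theorem 3.6.** Sort the probabilities. For the prediction $z^k$, the counts $A=\mathrm{TP}$ and $B=\mathrm{FN}$ are independent Bernoulli sums. Put
$$\phi(a,b)=\varphi(a,\,k-a,\,b,\,m-k-b)/M.$$
By regularity, $\phi(\cdot,b)\in\mathcal C_k$ for every real $b\in[0,m-k]$, and $\phi(a,\cdot)\in\mathcal C_{m-k}$ for every real $a\in[0,k]$.

Apply Lemma B.1 to $A$ with parameter $L$, and to $B$ with parameter $5L$. Then
$$|\mathbb E\phi-\mathcal Q_A\mathcal Q_B\phi|\le|\mathbb E_B(\mathbb E_A-\mathcal Q_A)\phi|+|\mathcal Q_A(\mathbb E_B-\mathcal Q_B)\phi|\le2^{-L}+2^{4L}2^{-5L}=2^{1-L}.$$
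With $L=\max(1,\lceil\log_2(4M/\varepsilon)\rceil)$, we obtain $U(z^k)$ within $\varepsilon/2$, using $O(L^2)$ operations and evaluations.

The inputs of Lemma B.1 are the first $O(L)$ coefficients of
$$\prod_i(1-p_i+p_it),\qquad\prod_i\big(p_i+(1-p_i)t\big),\qquad\prod_i(1+p_it),$$
where the products run over a prefix or a suffix of the labels. Multiplying by one factor at a time gives all of them in $O(mL)$ operations. Lemma 2.1 completes the proof. ∎

## C Exponential sums

**Lemma C.1** (See [19]). *For $K\ge1$, there are $r=O(\log(1/\varepsilon)\log(K/\varepsilon))$ pairs of positive numbers $w_l,\lambda_l$, with $\lambda_l=O(\log(1/\varepsilon))$, such that $|x\sum_lw_le^{-\lambda_lx}-1|\le\varepsilon$ for all $x\in[1,K]$.*

*Proof.* The function $\chi(u)=e^{u-e^u}$ has Fourier transform $\Gamma(1-i\xi)$, whose modulus is $\sqrt{\pi\xi/\sinh\pi\xi}=O(e^{-|\xi|})$. For $s\in(0,1]$, put $\lambda_j=e^{js}$ and $w_j=s\lambda_j$. Poisson summation gives, uniformly in $x>0$,
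$$x\sum_{j\in\mathbb Z}w_je^{-\lambda_jx}=s\sum_{j\in\mathbb Z}\chi(js+\log x)=1+O(e^{-2\pi/s}).$$
Choose $s=\Theta(1/\log(1/\varepsilon))$ so that this error is at most $\varepsilon/2$.

Now let $x\in[1,K]$. The terms with $js<\log(\varepsilon/(20K))$ are dominated by a geometric series of sum at most $\varepsilon/10$. Since $\chi$ decreases on $[0,\infty)$, the terms with $js>1+\log\log(4/\varepsilon)$ sum to at most $\int_{\log\log(4/\varepsilon)}^\infty\chi=\varepsilon/4$. Keep the remaining terms. ∎

**Lemma C.2** (All top-$k$ sums). *Let $u_i(k)=\sum_{l=1}^rc_{il}t_l^k$ for $1\le i\le m$, with real $c_{il}$ and $t_l>0$. Let $T_k$ be the sum of the $k$ largest values among $u_1(k),\dots,u_m(k)$. Then $T_1,\dots,T_m$ can be computed in $O(m^{3/2}r^3\log^3m)$ operations.*

*Proof.* Tabulate the powers $t_l^k$, so that evaluating an exponential sum costs $O(r)$. At time $k$, order the labels by decreasing $u_i(k)$, breaking ties in favor of the smaller index.

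**Two labels change order at most $r-1$ times.** It suffices to show that, for any $u(k)=\sum_{l\le r}c_lt_l^k$, the predicate $u(k)\ge0$ changes at most $r-1$ times. This is clear for $r=1$. For $r>1$,
$$\frac{u(k+1)}{t_r^{k+1}}-\frac{u(k)}{t_r^k}=t_r^{-k-1}\sum_{l<r}c_l(t_l-t_r)\,t_l^k.$$
By induction, the steps $k\to k+1$ split into at most $r-1$ runs, on each of which $u(k)/t_r^k$ is monotone. The predicate changes at most once per run, and binary search locates the change. The whole recursion costs $O(r^3\log m)$.

**Maintaining sorted blocks.** Divide the labels into $O(\sqrt m)$ blocks of size at most $\lceil\sqrt m\rceil$. There are $O(m^{3/2})$ pairs of labels in a common block. Compute all their order changes and group them by time. This costs $O(m^{3/2}r^3\log m)$ and produces $O(m^{3/2}r)$ events.

Store each block in a balanced search tree. Each node records the size of its subtree and the sum of the vectors $(c_{il})_l$ in that subtree. To pass from time $k-1$ to time $k$, first delete every label involved in an event at that step. The remaining labels of each block keep their relative order. Then reinsert the deleted labels according to their values at time $k$. An update costs $O(r\log m)$, so all updates together cost $O(m^{3/2}r^2\log m)$.

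**Computing $T_k$.** We first find the label of overall rank $k$. Keep an active interval in each block, initially the whole block. Take the middle labels of these intervals, and choose as pivot their median weighted by the interval lengths. Compute the overall rank of the pivot by one binary search per block. If this rank is $k$, stop. Otherwise, discard the pivot and all active labels on the wrong side of it, which removes at least a quarter of the active labels.

There are $O(\log m)$ rounds. Each uses $O(\sqrt m\log m)$ accesses and comparisons, of cost $O(r+\log m)$ each.

The top $k$ labels form a known prefix of each block. The subtree sums give the sum of their coefficient vectors in $O(\sqrt m\,r\log m)$ operations, and one evaluation gives $T_k$. Summing these costs over $k$ proves the bound. ∎
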